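# The value of acquisition queries in Gaussian process bandit optimization: exact asymptotics for inference regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Bayesian optimization with forced exploration usually credit the exploration queries alone. We ask what the remaining acquisition queries are worth. Consider a ball of radius $B$ in a Matérn-$\nu$ space on $[0,1]^d$, Gaussian noise of variance $R^2$, and $T$ evaluations, of which $a_T$ are expected to be acquisition queries. We show that the minimax inference regret at failure probability $\delta$ is asymptotic to

$$C_\star B^{\theta}\left(\frac{2R^2\Lambda}{T}\right)^{\frac{\nu}{2\nu+d}},\qquad \theta=\frac d{2\nu+d},\qquad \sqrt\Lambda=\sqrt{\log\min\{T/a_T,\,T^\theta\}}+\sqrt{\log(1/\delta)},$$

provided that $\Lambda\to\infty$, $\delta=T^{-o(1)}$, and the acquisition rounds do not all come early. The constant $C_\star$ is explicit for every $\nu$ and $d$. Thus the first $T^{2\nu/(2\nu+d)}$ acquisition queries have no first-order value, while at high confidence any fixed fraction of the rounds is as good as full adaptivity. Under pure exploration, the posterior mean maximizer with a logarithmic nugget attains the minimax constant up to dimension about $2(1+\sqrt2)\nu$. For $\nu>2$, it fails to do so in higher dimensions.

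## 1 Introduction

Bayesian optimization (BO) fits a Gaussian process (GP) to noisy evaluations, selects queries with an acquisition rule, and finally recommends one point. The shortfall of that point from the optimum is the *inference regret*. Kim, Hong and Lee [1] study a scheme that hands round $t$ to an exploration rule with probability $p_t$. They bound the inference regret in terms of the exploration budget $\sum_t p_t$, whatever the acquisition rule does.

Their experiments raise the complementary question. In 16 of their 18 synthetic settings, the best schedule gives an expected 399.4 of 400 rounds to random sampling. How many acquisition queries are needed before even the best acquisition rule makes a difference, and how large is that difference?

Known bounds are too coarse to answer this. For the Matérn kernel, every algorithm has inference regret at least of order $(\log(1/\delta)/T)^{\nu/(2\nu+d)}$ [2, 3]. Maximum variance reduction (MVR) and random sampling do not use the observed values to select queries, and they match this order up to logarithmic factors [4, 5, 6]. Ma and Scarlett [7] recently determined the minimax cumulative regret up to constants for $\nu<2$. For Hölder classes, passive designs are analyzed in [8, 9], and [8] separates active from passive sampling under additional level-set conditions. Exact constants are known for identifying a nearly best arm among many unrelated arms [11] and for sup-norm estimation over Hölder balls [12, 13]. On a Matérn ball, the value of acquisition lies entirely in the logarithms and constants that existing results leave open.

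**This work.** We fix the schedule and optimize the exploration design, the acquisition rule and the recommendation. We compute the resulting minimax regret to first order. The lower bound hides a bump that is extremal for a sharp interpolation inequality, in the manner of optimal recovery [13]. The upper bound uses the fact that the norm constraint is global, so the posterior mean can be substantially biased at only a few locations. We therefore shortlist candidate regions and examine them again. Discarding most candidates before a second look is also the principle of [11], and our adaptive second stage is median elimination [10].

**Contributions.**

- **Sharp posterior variance.** Random sampling with extra mass near the boundary comes arbitrarily close to the smallest possible maximal posterior variance (Theorem 1).
- **Exact minimax inference regret.** We determine its dependence on the acquisition budget and the confidence level, with the constant, for all $\nu$ and $d$ (Theorem 3).
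- **The cost of uniform sampling.** Under pure exploration, uniform sampling needs at least $2^{d-1}/d$ times the optimal number of evaluations (Proposition 4).
- **A threshold for the usual recommendation.** For $\nu>2$, we decide in all but at most two dimensions whether the posterior mean maximizer attains the minimax constant under pure random exploration (Theorem 5). For the Matérn-$5/2$ kernel, it does when $d\le10$ and does not when $d\ge13$.

## 2 Background

### 2.1 Problem Statement

Let $\mathcal X=[0,1]^d$, and let $k$ be the Matérn kernel with smoothness $\nu>0$ and lengthscale $\ell$. The norm and inner product of its reproducing kernel Hilbert space are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The objective satisfies $\|f\|\le B$ and has a maximizer $x^\star\in\mathcal X$. A query $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim N(0,R^2)$. The kernel and $B,R>0$ are fixed and known.

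### 2.2 Gaussian Processes

Given $n$ observations $Y_n$, the kernel matrix $\mathbf K_n$, the kernel vector $k_n(x)$ and a nugget $\lambda>0$, put $w_n(x)=(\mathbf K_n+\lambda I)^{-1}k_n(x)$ and

$$\mu_n(x)=w_n(x)^\top Y_n,\qquad \sigma_n^2(x)=k(x,x)-w_n(x)^\top k_n(x),\qquad s_n(x)=R\,|w_n(x)|.$$

These are the posterior mean, the posterior variance, and the sampling standard deviation of the posterior mean for a fixed design. We call a nugget sequence *moderate* if $\inf_n\lambda_n>0$ and $\lambda_n=n^{o(1)}$.

Set $\tau=\nu+d/2$, $\theta=d/(2\tau)$ and $\kappa=\sqrt{2\nu}/\ell$. The Fourier transform of $k$ is

$$\hat k(\xi)=c_k(\kappa^2+|\xi|^2)^{-\tau},\qquad c_k=\frac{2^d\pi^{d/2}\Gamma(\tau)\kappa^{2\nu}}{\Gamma(\nu)}.$$

Our results involve the constants

$$A=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\xi}{1+|\xi|^{2\tau}/c_k}=\frac{c_k^{\theta}}{(4\pi)^{d/2}\,\Gamma(1+d/2)}\,\frac{\pi\theta}{\sin\pi\theta},\qquad C_\star=\left(\frac{A}{\theta^\theta(1-\theta)^{1-\theta}}\right)^{1/2}.$$

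For $\Lambda>0$, define

$$\omega_T(\Lambda)=C_\star B^\theta\left(\frac{2R^2\Lambda}{T}\right)^{\frac{1-\theta}2},\qquad \lambda^\star(\Lambda)=\frac{d\,R^2\Lambda}{\nu B^2}.$$

Substitution shows that, at $\lambda=\lambda^\star(\Lambda)$,

$$\omega_T(\Lambda)^2=\left(B^2+\frac{2R^2\Lambda}{\lambda}\right)A\left(\frac\lambda T\right)^{1-\theta}=\frac{B^2}{\theta}\,A\left(\frac\lambda T\right)^{1-\theta}.\tag{1}$$

### 2.3 Bayesian Optimization with Exploration

As in [1], round $t$ is an exploration round with probability $p_t$, independently of everything before it. Otherwise it is an acquisition round. The schedule may depend on $T$. A *procedure* has three parts.

1. **An exploration rule.** The $j$th exploration round queries $U_j$. The points $U_1,\dots,U_T$ are independent of one another, of the noise and of the round types. Their laws are arbitrary and may be degenerate.
2. **An acquisition rule.** Each acquisition round queries an arbitrary, possibly randomized, function of the past.
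3. **A recommendation** $\hat x_T\in\mathcal X$, computed from all the data.

This covers random sampling and every deterministic space-filling sequence. When $p_t\equiv1$, it also covers greedy packing and MVR with a fixed starting point and tie-breaking rule. When $p_t\equiv0$, it covers all algorithms.

The *acquisition budget* is $a_T=\sum_{t\le T}(1-p_t)$. Acquisition rounds need data to act on, so we require that some of them come late.

**Assumption 1.** For each $\rho\in(0,1)$ there is $c_\rho>0$ such that $\sum_{(1-\rho)T<t\le T}(1-p_t)\ge c_\rho a_T$ for all large $T$.

This holds for every nonincreasing schedule. It also holds when $1-p_t\asymp t^{-\alpha}$ with $0\le\alpha<1$.

### 2.4 Evaluation Metric

The inference regret is $I_T=f(x^\star)-f(\hat x_T)$. For a given procedure and $\delta\in(0,1/2]$, let

$$\mathcal I_T(\delta)=\inf\Big\{\varepsilon:\ \sup_{\|f\|\le B}\mathbb P_f(I_T>\varepsilon)\le\delta\Big\}.$$

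The minimax inference regret $\mathcal I_T^\star(\delta)$ is the infimum of $\mathcal I_T(\delta)$ over all procedures with the given schedule. With the convention $T/0=\infty$, put

$$L_T=\log\min\{T/a_T,\ T^\theta\},\qquad \Lambda_T=\Big(\sqrt{L_T}+\sqrt{\log(1/\delta)}\Big)^2.$$

**Assumption 2.** The level $\delta=\delta_T\in(0,1/2]$ satisfies $\log(1/\delta)=o(\log T)$, and $\Lambda_T\to\infty$.

The last condition holds if $a_T=o(T)$ or if $\delta\to0$.

## 3 Exploration and Acquisition Rules

### 3.1 Posterior Variance Bound

Posterior variance is inflated near the boundary; see, for example, [17]. A thin layer of extra samples corrects this. Let $D$ be the constant fixed in Appendix B, which depends only on $k$. We call a continuous density $q$ on $\mathcal X$ *$\rho$-padded* if $q\ge1-\rho$ on $\mathcal X$ and $q>D$ on $\partial\mathcal X$. Such densities exist for every $\rho\in(0,1)$.

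**Theorem 1 (Sharp posterior variance).** *Let the nugget be moderate. Every set of $n$ queries satisfies*

$$\sup_{\mathcal X}\sigma_n^2\ge(1-o(1))\,A\,(\lambda/n)^{1-\theta}.$$

*If the queries are drawn independently from a $\rho$-padded density, then for large $n$, with probability at least $1-1/n$,*

$$\sup_{\mathcal X}\sigma_n^2\le(1+o(1))\,A\left(\frac{\lambda}{(1-\rho)n}\right)^{1-\theta}.$$

**Remark 1 (Comparison with fill distance).** The bounds in [1] favor greedy packing over random sampling by a logarithmic factor. That factor is present in the fill distance, but Theorem 1 shows that it does not reach the posterior variance. The interior value $A(\lambda/n)^{1-\theta}$ is the one predicted by the classical equivalent kernel [15, 16].

### 3.2 A Two-Stage Procedure

**Algorithm 1 (Screen and refine).** Fix $\rho\in(0,1/2)$ and a $\rho$-padded density $q$.

1. In each of the first $n=\lfloor(1-\rho)T\rfloor$ rounds, of either type, query an independent draw from $q$.
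2. Set $\lambda=\lambda^\star(\Lambda_T)$ and $b=1/\lceil(n/\lambda)^{1/(2\tau)}\rceil$. Divide $\mathcal X$ into $M=b^{-d}$ cubes of side $b$, called cells. Give the cell $Q$ the score $\max_Q(\mu_n-\sqrt{2L_T}\,s_n)$. Let $\mathcal C$ be the union of the $K$ highest-scoring cells, where
$$K=\big\lceil\Lambda_T^{1/2}+\Lambda_T^{-1/2}Me^{-L_T}\big\rceil.$$
3. If $a_T\ge T^{1-\theta}\log^2T$, use the remaining acquisition rounds for median elimination inside $\mathcal C$, as specified in Appendix D.1.
4. Otherwise, continue to sample from $q$. Fit a new posterior mean to the last $T-n$ observations, with nugget $\log\log T+\log(1/\delta)$, and return its maximizer over $\mathcal C$.

**Proposition 2 (Quality of the shortlist).** *Under Assumption 2, uniformly over $\|f\|\le B$, with probability at least $1-\delta/2-1/n$,*

$$f(x^\star)-\max_{\mathcal C}f\le\frac{1+o(1)}{1-\rho}\,\omega_T(\Lambda_T).$$

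The usual argument pays for the estimation error both at $x^\star$ and at the selected point. Here it is paid only at $x^\star$, because among any $K$ cells there is one whose score is at most negligibly too high.

## 4 Inference Regret Bounds

**Theorem 3 (Minimax inference regret).** *Under Assumptions 1 and 2, for every $\nu>0$ and $d\ge1$,*

$$\mathcal I_T^\star(\delta)=(1+o(1))\;C_\star B^{\frac d{2\nu+d}}\left(\frac{2R^2\Lambda_T}{T}\right)^{\frac\nu{2\nu+d}}.$$

*The lower bound does not require Assumption 1. Algorithm 1 attains this value up to a factor $1+O(\rho)+o(1)$.*

**Remark 2 (What acquisition queries are worth).** Fix $\delta$, and let $a_T=T^{\alpha+o(1)}$ with $\alpha<1$. Then

$$\mathcal I_T^\star(\delta)\sim\omega_T\big(\min\{1-\alpha,\theta\}\log T\big).$$

For $\alpha\le2\nu/(2\nu+d)$, this equals the pure exploration value $\omega_T(\theta\log T)$, constant included. Larger exponents improve the constant. The order improves only when $a_T=T^{1-o(1)}$.

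**Remark 3 (Unrestricted and $\epsilon$-greedy optimization).** Let $\delta\to0$ with $\delta=T^{-o(1)}$. Taking $p_t\equiv0$ shows that the minimax regret over all algorithms is asymptotic to $\omega_T(\log(1/\delta))$. This identifies the constant in the lower bound of [3] and matches it.

The same value holds for any constant schedule $p_t\equiv p<1$, even with uniform exploration. Indeed, for $\rho\le1-p$, the acquisition rounds in Step 1 can draw from the density $(q-p)/(1-p)$, so that every query in that step has density $q$.

Without acquisition rounds to cover the boundary, uniform sampling is costly.

**Proposition 4 (Uniform sampling).** *Let $p_t\equiv1$, let the queries be independent and uniform, and fix $\delta$. Every recommendation satisfies*

$$\mathcal I_T(\delta)\ge(1-o(1))\,\omega_T\!\left(\frac{2^{d-1}}{d}\,\theta\log T\right).$$

We now turn to the recommendation used in [1]. For $c>0$, define

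$$\beta(c)=\theta\,c^{(1-\theta)/2},\qquad \phi(c)=\beta(c)+(1-\theta)\,c^{-\theta/2}.$$

The two terms of $\phi$ measure bias and noise. The function $\phi$ decreases on $(0,1]$ and increases on $[1,\infty)$, with $\phi(1)=1$.

**Theorem 5 (Posterior mean maximizer).** *Let $p_t\equiv1$, fix $\delta$, and draw the queries independently from a continuous positive density $q$. Recommend any $\hat x_T\in\arg\max_{\mathcal X}\mu_T$, computed with a deterministic moderate nugget $\lambda=c_T\,\lambda^\star(\theta\log T)$. Write $\omega=\omega_T(\theta\log T)$.*

*(a) If $q$ is $\rho$-padded, then*

$$\mathcal I_T(\delta)\le\frac{1+o(1)}{1-\rho}\,\max\Big\{\phi(c_T),\ \sqrt{2+2/d}\;\beta(c_T)\Big\}\,\omega.$$

*(b) For every $q$, we have $\mathcal I_T(\delta)\ge(1-o(1))\,\phi(c_T)\,\omega$. If $\nu>2$, then*

$$\mathcal I_T(\delta)\ge(1-o(1))\max\big\{\phi(c_T),\ \sqrt2\,\beta(c_T)\big\}\,\omega.$$

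**Corollary 1 (Nugget and dimension).** *In the setting of Theorem 5:*

1. *A fixed nugget loses a factor of order at least $(\log T)^{\theta/2}$ against the minimax regret.*
2. *If $2d(d+1)\le(2\nu+d)^2$, then $\rho$-padded sampling with*
$$\lambda=\frac{d^2}{\nu(2\nu+d)}\,\frac{R^2}{B^2}\,\log T$$
*is asymptotically within a factor $(1-\rho)^{-1}$ of the minimax regret.*
3. *If $\nu>2$ and $d>2(1+\sqrt2)\nu$, then every density and every moderate nugget asymptotically lose at least the factor*
$$\sqrt2\;\theta^\theta\big((1+\sqrt2)(1-\theta)\big)^{1-\theta}>1.$$

**Remark 4 (Why the threshold appears).** An objective can split its norm between two locations, so that the posterior mean is too low at one and too high at the other. This multiplies the effect of the bias by $\sqrt2$. At the optimal nugget, bias accounts for a share $\theta$ of the minimax regret, so the split becomes harmful when $\sqrt2\,\theta>1$. Measured in evaluations, the loss in part 3 grows like $2^{d/(2\nu)}$, up to factors polynomial in $d$. Algorithm 1 avoids it by comparing the shortlisted cells with a smaller nugget.

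## 5 Conclusion

To first order, the acquisition budget affects the minimax inference regret only through $\log\min\{T/a_T,T^\theta\}$. At this precision, the sampling density, the nugget and the recommendation all matter.

The results are asymptotic and worst-case, and they do not predict performance at the small budgets used in [1]. We have not determined the constant when $\delta$ is fixed and $a_T\asymp T$. Our lower bound also does not cover greedy packing interleaved with acquisition queries, since its exploration points then depend on the observations.

## A Background and Notations

Constants $C,c'>0$ may depend on $k,B,R,\rho,q$, but not on $n,T,\delta,f$. We extend $f$ to $\mathbb R^d$ without increasing its norm, and work in the space with $\|g\|^2=(2\pi)^{-d}\int|\hat g|^2/\hat k$. This space is $W_2^\tau(\mathbb R^d)$ with an equivalent norm.

We use three standard Gaussian facts [19].

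- **(G1) Concentration.** If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F>\mathbb EF+u)\le e^{-u^2/2}$. In particular, this holds for the supremum of a continuous centered Gaussian process on a compact set with variances at most 1.
- **(G2) Dudley's bound.** Suppose a continuous centered Gaussian process on the unit cube has standard deviations at most 1, and its increments have standard deviations at most $|x-y|^\gamma$. Then its expected maximum modulus is at most $C(d,\gamma)$.
- **(G3) Sudakov–Fernique.** If $X_1,\dots,X_N$ are centered and jointly Gaussian with $\mathbb E(X_i-X_j)^2\ge2s^2$ for $i\ne j$, then $\mathbb E\max_iX_i\ge(1-o(1))s\sqrt{2\log N}$ as $N\to\infty$.

The next lemma is the Sobolev embedding theorem and the Bramble–Hilbert lemma [18], rescaled from the unit cube. Let $\gamma=\min\{\nu,1/2\}$. For a cube $Q$ of side $h$, let $|g|_{\tau,Q}$ be the top-order Sobolev–Slobodeckij seminorm, and put

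$$N_Q(g)=h^{2\nu}|g|_{\tau,Q}^2+h^{-d}\|g\|_{L_2(Q)}^2.$$

Let $\Pi_Q$ denote interpolation on the equispaced grid of $Q$ by polynomials of degree $\lceil\tau\rceil$ in each variable.

**Lemma 1 (Local Sobolev inequalities).** *For $x,y\in Q$, with constants depending only on $k$,*

$$g(x)^2\le CN_Q(g),\qquad |g(x)-g(y)|^2\le C\left(\frac{|x-y|}h\right)^{2\gamma}N_Q(g),\qquad |g(x)-\Pi_Qg(x)|\le Ch^\nu|g|_{\tau,Q}.$$

*Moreover, $\sum_Q|g|_{\tau,Q}^2\le C\|g\|^2$ for any family of cubes with disjoint interiors.*

For a design $x_1,\dots,x_n$, define

$$\langle g,g'\rangle_n=\langle g,g'\rangle+\lambda^{-1}\sum_ig(x_i)g'(x_i),\qquad r_x=k(x,\cdot)-w_n(x)^\top k_n(\cdot).$$

The function $r_x$ is the residual used in [1]. It satisfies $r_x(x_i)=\lambda w_n(x)_i$, so $\langle g,r_x\rangle_n=g(x)$. Hence

$$\sigma_n^2(x)=\sup_{g\neq0}\frac{g(x)^2}{\|g\|_n^2}=\|r_x\|_n^2=\|r_x\|^2+\frac{\lambda}{R^2}\,s_n(x)^2.\tag{2}$$

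Put

$$Sg=\lambda^{-1}\sum_ig(x_i)r_{x_i},\qquad E=f-Sf,\qquad Z=\lambda^{-1}\sum_i\epsilon_ir_{x_i}.$$

Then $\mu_n=f-E+Z$ and $E(x)=\langle f,r_x\rangle$. Since $\langle Sg,g'\rangle_n=\langle g,g'\rangle_n-\langle g,g'\rangle$, the operator $S$ is a contraction for $\|\cdot\|_n$. Also, $\langle E,g\rangle_n=\langle f,g\rangle$ and $\langle Z,g\rangle_n=\lambda^{-1}\sum_i\epsilon_ig(x_i)$, which give

$$\|E\|_n\le\|f\|,\qquad \|Z\|_n\le|\epsilon|/\sqrt\lambda.\tag{3}$$

For the rest of this appendix, the design is drawn independently from a continuous positive density $q$, and $\lambda$ is moderate. Let $b=1/\lceil(n/\lambda)^{1/(2\tau)}\rceil$, let $Q$ range over the cells of side $b$, and put

$$\bar s=b^\nu/\sqrt\lambda,\qquad \|g\|_q^2=\|g\|^2+\frac n\lambda\int_{\mathcal X}g^2q.$$

Since $b^{-d}\asymp b^{2\nu}n/\lambda$, Lemma 1 gives

$$\sum_QN_Q(g)\le Cb^{2\nu}\|g\|_q^2.\tag{4}$$

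**Lemma 2 (Discretization).** *For large $n$, with probability at least $1-1/n$, we have $\|g\|_n=(1+o(1))\|g\|_q$ uniformly in $g$. On this event,*

$$\sum_Q\sup_Qg^2\le Cb^{2\nu}\|g\|_n^2\quad\text{for all }g.\tag{5}$$

*Proof.* Split each cell into $J^d$ equal subcubes, where $J=\lceil\log n\rceil$. Each subcube has expected count at least $c'n^{1-\theta}J^{-d}$. By Chernoff's bound, with probability at least $1-1/n$, every count is within a factor $1\pm1/\log n$ of its mean.

Let $\bar g$ equal, on each subcube, the value of $g$ at its center. Then $\sum_i\bar g(x_i)^2=(1+o(1))\,n\int\bar g^2q$. Lemma 1 gives $\sup_Q|g-\bar g|^2\le CJ^{-2\gamma}N_Q(g)$. The actual and expected counts of each cell are at most $Cnb^d$. By (4), both $\lambda^{-1}\sum_i(g-\bar g)(x_i)^2$ and $(n/\lambda)\int(g-\bar g)^2q$ are therefore at most $CJ^{-2\gamma}\|g\|_q^2$. The triangle inequality proves the first claim. Then (5) follows from Lemma 1 and (4). ∎

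We call a design *regular* if it satisfies the conclusion of Lemma 2. The next two lemmas are conditional on a regular design.

**Lemma 3 (Noise on a cell).** *We have $s_n\le C\bar s$ on $\mathcal X$. For every cell $Q$ and every $u\ge0$,*

$$\mathbb P\Big(\sup_Q|Z|>C\bar s(1+u)\Big)\le e^{-u^2/2}.\tag{6}$$

*There is a constant $C_1$ such that $\Delta_Q=\big(\sup_Q(Z-us_n)-C_1\bar s\sqrt{1+u}\big)_+$ satisfies*

$$\mathbb P(\Delta_Q>0)\le e^{-u^2/2},\qquad \mathbb E\Delta_Q^2\le C\bar s^2e^{-u^2/2}.\tag{7}$$

*Proof.* The bound on $s_n$ follows from (2) and (5). For $x,y\in Q$, the standard deviation of $Z(x)-Z(y)$ is at most $R\lambda^{-1/2}\|r_x-r_y\|_n$. By duality, Lemma 1 and (4), this is at most $C\bar s(|x-y|/b)^\gamma$. So (G2) gives $\mathbb E\sup_Q|Z|\le C\bar s$, and (G1) gives (6).

Let $\zeta=(1+u)^{-1/2}$ and $X=\sup_QZ/(s_n+\zeta\bar s)$. Then $\mathbb EX\le C/\zeta$. By (G1), the variable $Y=(X-u-C/\zeta)_+$ satisfies $\mathbb P(Y>v)\le e^{-(u^2+v^2)/2}$ for $v\ge0$. In particular, $\mathbb EY^2\le2e^{-u^2/2}$. On $Q$,

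$$Z\le(u+C/\zeta+Y)(s_n+\zeta\bar s)\le us_n+C_1\bar s\sqrt{1+u}+C\bar sY.$$

Thus $\Delta_Q\le C\bar sY$, which proves (7). ∎

We next introduce the equivalent kernel. For $\eta>0$, let $P=\eta/\hat k$, and define $\psi_1,\psi_2$ by $\hat\psi_j=\eta(1+P)^{-j}$. Put $\langle g,g'\rangle_\eta=\langle g,g'\rangle+\eta^{-1}\int_{\mathbb R^d}gg'$. Plancherel's theorem gives

$$\langle g,\psi_1\rangle_\eta=g(0),\qquad \langle g,\psi_1-\psi_2\rangle_\eta=\langle g,\psi_1\rangle,\qquad \|\psi_1\|^2=\psi_1(0)-\psi_2(0).\tag{8}$$

Both $\psi_2$ and $\psi_1-\psi_2$ are radial and positive definite. By dominated convergence, as $\eta\to0$,

$$\eta^{\theta-1}\psi_j\big(\eta^{1/(2\tau)}\,\cdot\big)\to\Psi_j\ \text{ uniformly},\qquad \hat\Psi_j=\big(1+|\xi|^{2\tau}/c_k\big)^{-j}.\tag{9}$$

The limits are continuous and vanish at infinity, and $\Psi_1(0)=A$. Differentiating the identity $(2\pi)^{-d}\int(v+|\xi|^{2\tau}/c_k)^{-1}d\xi=Av^{\theta-1}$ at $v=1$ gives $\Psi_2(0)=(1-\theta)A$.

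Fix an integer $m>2\tau+d$. Derivatives of $P$ of order $i$ are bounded by $CP(1+|\xi|)^{-i}$. By the chain rule, derivatives of $(1+P)^{-j}$ of order $m$ are bounded by $CP(1+|\xi|)^{-m}$, whose integral is at most $C\eta$. Therefore

$$|\psi_j(y)|\le C\eta^2|y|^{-m}.\tag{10}$$

Write $\psi_j^x=\psi_j(\cdot-x)$, taken with $\eta=\eta_x:=\lambda/(nq(x))\asymp b^{2\tau}$.

**Lemma 4 (Interior approximation).** *Uniformly for $x$ in a compact subset of the interior of $\mathcal X$,*

$$\|r_x-\psi_1^x\|_n=o(b^\nu),\qquad \|S\psi_1^x-\psi_2^x\|_n=o(b^\nu).$$

*Consequently, uniformly also in $y\in\mathcal X$,*

$$\langle r_x,r_y\rangle=(\psi_1^x-\psi_2^x)(y)+o(b^{2\nu}),\qquad \frac{\lambda}{R^2}\operatorname{Cov}\big(Z(x),Z(y)\big)=\psi_2^x(y)+o(b^{2\nu}).\tag{11}$$

*Proof.* We have $\|\psi_j^x\|_q\le C\|\psi_j^x\|_{\eta_x}\le Cb^\nu$, and

$$\langle g,\psi_j^x\rangle_q-\langle g,\psi_j^x\rangle_{\eta_x}=\frac n\lambda\int_{\mathbb R^d}g\,\psi_j^x\,\big(q\mathbf 1_{\mathcal X}-q(x)\big).$$

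Split the integral at a small fixed ball around $x$. By Cauchy–Schwarz, the inner part is at most $Cb^\nu\|g\|_q$ times the oscillation of $q$ on the ball. By (10), the outer part is $O(\eta_x)\|g\|_{L_2(\mathbb R^d)}=o(b^\nu)\|g\|$. The radius is arbitrary, so the difference is $o(b^\nu)\|g\|_q$. Lemma 2 and polarization now give

$$\langle g,\psi_j^x\rangle_n=\langle g,\psi_j^x\rangle_{\eta_x}+o(b^\nu)\|g\|_n.$$

By (8), both $\langle g,\psi_1^x-r_x\rangle_n$ and

$$\langle g,S\psi_1^x-\psi_2^x\rangle_n=\langle g,\psi_1^x-\psi_2^x\rangle_n-\langle g,\psi_1^x\rangle$$

are $o(b^\nu)\|g\|_n$. This proves the two norm bounds.

The left sides in (11) equal $(r_x-Sr_x)(y)$ and $Sr_x(y)$. So (11) follows from (5) and the contractivity of $S$. ∎

Taking $y=x$ in (11) and using (2) and (9), we obtain

$$\|r_x\|^2\sim\theta A\eta_x^{1-\theta},\qquad \frac\lambda{R^2}\,s_n(x)^2\sim(1-\theta)A\eta_x^{1-\theta},\qquad \sigma_n^2(x)\sim A\eta_x^{1-\theta}.\tag{12}$$

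## B Proof of Theorem 1

For the lower bound, take $\eta=\lambda/n$. For any design,

$$\int_{\mathcal X}\|\psi_1(\cdot-x)\|_n^2\,dx\le\|\psi_1\|_\eta^2=\psi_1(0).$$

By (2), some $x\in\mathcal X$ has $\sigma_n^2(x)\ge\psi_1(0)$, and $\psi_1(0)\sim A\eta^{1-\theta}$ by (9).

For the upper bound, take a regular design. By continuity, $q\ge D$ within some distance $2w$ of $\partial\mathcal X$. Call the set of points of $\mathcal X$ within distance $w$ of $\partial\mathcal X$ the *boundary layer*. For large $n$, each point $x$ of this layer lies in a cube inside $\mathcal X$ of side $h=(\lambda/(nD))^{1/(2\tau)}$ on which $q\ge D$. Lemma 1 gives

$$g(x)^2\le C_0h^{2\nu}\|g\|_q^2,$$

where $C_0$ depends only on $k$. Fix $D$ so that $C_0D^{\theta-1}\le\theta(1-\theta)A/4$. By Lemma 2 and (2), for large $n$,

$$\sigma_n^2\le\tfrac12\,\theta(1-\theta)\,A\,(\lambda/n)^{1-\theta}\quad\text{on the boundary layer}.\tag{13}$$

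Outside the layer, apply (12) with $q\ge1-\rho$. ∎

## C Proof of Proposition 2

Write $\Lambda=\Lambda_T$, $L=L_T$, $\omega=\omega_T(\Lambda)$ and $u=\sqrt{2L}$. Since $\Lambda\to\infty$ and $\Lambda=O(\log T)$, the nugget is moderate, and $K\le M$ for large $T$. We have $b^\nu\asymp\omega$ and $\bar s\asymp\omega/\sqrt\Lambda$. Condition on a regular design.

**Few cells are overrated.** Let $F=(\sum_Q\Delta_Q^2)^{1/2}$. For noise vectors $\epsilon,\epsilon'$ with fields $Z,Z'$, inequalities (3) and (5) give

$$|F(\epsilon)-F(\epsilon')|^2\le\sum_Q\sup_Q|Z-Z'|^2\le C\bar s^2|\epsilon-\epsilon'|^2.$$

By (7) and (G1), with probability at least $1-\delta/4$,

$$F^2\le C\bar s^2\big(Me^{-L}+\log(4/\delta)\big).$$

Also, $\sum_Q\sup_QE^2\le C\omega^2$ by (3) and (5). Hence

$$\sum_Q\Big(\Delta_Q+\sup_Q|E|\Big)^2\le C\omega^2\left(1+\frac{Me^{-L}}\Lambda\right)\le\frac{C\omega^2K}{\sqrt\Lambda}.$$

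So one of the $K$ shortlisted cells, say $Q_0$, has $\Delta_{Q_0}+\sup_{Q_0}|E|=o(\omega)$. Since $\bar s\sqrt{1+u}=o(\omega)$, we get $\mu_n-us_n\le f+o(\omega)$ on $Q_0$.

**The optimum is not badly underrated.** There is nothing to prove if $x^\star\in\mathcal C$. Otherwise $Q_0$ scores at least as high as a cell containing $x^\star$, and so

$$\max_{\mathcal C}f\ge\mu_n(x^\star)-us_n(x^\star)-o(\omega).$$

Let $u'=\sqrt{2\log(4/\delta)}$. With probability at least $1-\delta/4$, we have $Z(x^\star)\ge-u's_n(x^\star)$. Then, by Cauchy–Schwarz and (2),

$$\begin{aligned}
f(x^\star)-\max_{\mathcal C}f&\le B\|r_{x^\star}\|+(u+u')\,s_n(x^\star)+o(\omega)\\
&\le\left(B^2+\frac{R^2(u+u')^2}{\lambda}\right)^{1/2}\sigma_n(x^\star)+o(\omega).
\end{aligned}$$

Now $(u+u')^2\sim2\Lambda$. By Theorem 1 and (1), the right side is at most $(1+o(1))(1-\rho)^{-(1-\theta)}\omega$. ∎

## D Proof of Theorem 3

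We keep the abbreviations $\Lambda$, $L$ and $\omega$. Events of polynomially small probability in $T$ have probability $o(\delta)$.

### D.1 Upper bound

We show that the second stage returns a point with $f(\hat x_T)\ge\max_{\mathcal C}f-5\rho\omega$, except with probability $\delta/4+o(\delta)$. Together with Proposition 2, this gives

$$\limsup_{T\to\infty}\ \mathcal I_T^\star(\delta)/\omega\le(1-\rho)^{-1}+5\rho,$$

and we then let $\rho\to0$.

**Case $a_T\ge T^{1-\theta}\log^2T$.** Split each shortlisted cell into $J^d$ equal subcubes. By Lemma 1, a constant $J$ suffices to ensure $|f-\Pi_{Q'}f|\le\rho\omega$ on each subcube $Q'$. Define the *value* of $Q'$ as $\max_{Q'}\Pi_{Q'}f$.

Averaging $C\varepsilon^{-2}\log(2/\delta')$ fresh evaluations at each interpolation node estimates $\Pi_{Q'}f$ to uniform accuracy $\varepsilon$, except with probability $\delta'$. This also estimates the value to accuracy $\varepsilon$.

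In phase $i=1,2,\dots$, estimate the value of each surviving subcube with

$$\varepsilon_i=\tfrac18\rho\omega\,(3/4)^{i-1},\qquad \delta_i=2^{-i}\delta/32,$$

and retain the better half, rounded up. Continue until one subcube remains.

The best surviving value can fall by more than $2\varepsilon_i$ in phase $i$ only if the estimate of a best subcube fails, or the estimates of all retained subcubes fail. By Markov's inequality, this has probability at most $3\delta_i$. So the total loss is at most $2\sum_i\varepsilon_i=\rho\omega$, except with probability $3\delta/32$.

On the last subcube, estimate the polynomial to accuracy $\rho\omega$ with failure probability $\delta/8$, and return the maximizer of the estimate. Interpolation, elimination and this final estimate cost at most $2\rho\omega$, $\rho\omega$ and $2\rho\omega$, respectively.

Phase $i$ has at most $CK2^{-i}$ survivors. The number of evaluations is therefore at most

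$$CK\omega^{-2}\sum_{i\ge1}(8/9)^i\big(i+\log(1/\delta)\big)\le CK\Lambda\,\omega^{-2}\le C\big(\Lambda^{3/2}T^{1-\theta}+\Lambda^{-1/2}a_T\big)=o(a_T).$$

Here we used $\omega^{-2}\le CT^{1-\theta}$, $\Lambda M\omega^{-2}\asymp T$ and $Te^{-L}=a_T$. By Assumption 1 and Chernoff's bound, at least $c_\rho a_T/2$ acquisition rounds remain after round $n$, except with probability $o(\delta)$. If the rounds run out, return any point.

**Case $a_T<T^{1-\theta}\log^2T$.** Now $\Lambda\asymp\log T$ and $K\le C\log^2T$. The second nugget $\lambda'=\log\log T+\log(1/\delta)$ is $o(\Lambda)$. The corresponding cell width $b'$ is therefore $o(b)$, and $\mathcal C$ meets at most $C\log^3T$ cells of width $b'$.

The second sample is independent of $\mathcal C$, and its design is regular except with probability $o(\delta)$. Its bias is at most $C(b')^\nu$ by (3) and (5). Apply (6) with $u^2=C\lambda'$ and take a union bound over the cells meeting $\mathcal C$. Except with probability $\delta/4$, the noise on $\mathcal C$ is also at most $C(b')^\nu$. The second posterior mean is thus within $o(\omega)$ of $f$ on $\mathcal C$, which suffices.

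### D.2 Lower bound

The following lemma uses a padding argument that also appears in [20].

**Lemma 5 (Change of measure).** *Fix a procedure, a function $g$ and $v>0$. Let $V=R^{-2}\sum_{t\le T}g(x_t)^2$. Every event $\mathcal G\subset\{V\le v\}$ satisfies*

$$\Phi^{-1}\big(\mathbb P_g(\mathcal G)\big)\ge\Phi^{-1}\big(\mathbb P_0(\mathcal G)\big)-\sqrt v,$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Put $m_t=g(x_t)/R$ if $R^{-2}\sum_{i\le t}g(x_i)^2\le v$, and $m_t=0$ otherwise. Let $m_{T+1}=(v-\sum_{t\le T}m_t^2)^{1/2}$. Let $\xi_t=y_t/R$ for $t\le T$, and let $\xi_{T+1}$ be an independent standard normal variable.

The coefficients $m_t$ are predictable and their squares sum to $v$. So $X=\sum_{t\le T+1}m_t\xi_t$ satisfies $\mathbb E_0e^{aX-a^2v/2}=1$ for all real $a$. Thus $X\sim N(0,v)$ under $\mathbb P_0$. Integrating out $\xi_{T+1}$ gives

$$\mathbb P_g(\mathcal G)=\mathbb E_0\big[\mathbf 1_{\mathcal G}\,e^{X-v/2}\big].$$

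Among events of the same $\mathbb P_0$-probability, this expectation is smallest for $\{X\le\sqrt v\,\Phi^{-1}(\mathbb P_0(\mathcal G))\}$. There it equals $\Phi(\Phi^{-1}(\mathbb P_0(\mathcal G))-\sqrt v)$. ∎

**The hidden bump.** Put $|G|_\circ^2=(2\pi)^{-d}c_k^{-1}\int|\xi|^{2\tau}|\hat G|^2$, and consider the ratio

$$\frac{G(0)}{|G|_\circ^{\theta}\,\|G\|_{L_2}^{1-\theta}}.$$

It is invariant under dilations and positive multiples. We have $|\Psi_1|_\circ^2=\theta A$ and $\|\Psi_1\|_{L_2}^2=(1-\theta)A$, so the ratio equals $C_\star$ at $G=\Psi_1$. This is the classical extremal function; see [14].

Fix $\rho\in(0,1/2)$. By density in $W_2^\tau$ and rescaling, there is a radial $G\in C_c^\infty(\mathbb R^d)$ with $|G|_\circ=\|G\|_{L_2}=1$ and $G(0)\ge(1-\rho)C_\star$. For $z\in\mathcal X$, define

$$g_z=(1-\rho)Bh^\nu\,G\!\left(\frac{\cdot-z}h\right),\qquad h^{2\tau}=\frac{2R^2\Lambda}{B^2T}.$$

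Then $\|g_z\|\to(1-\rho)B$, so $g_z$ is admissible for large $T$. Moreover,

$$g_z(z)\ge(1-\rho)^2\omega,\qquad \frac T{R^2}\,\|g_z\|_{L_2}^2=v:=2(1-\rho)^2\Lambda.$$

**Choosing its location.** Fix a procedure. Let $V_z=R^{-2}\sum_tg_z(x_t)^2$ and

$$\mathcal G_z=\{V_z\le(1+\rho)v,\ \ g_z(\hat x_T)=0\}.$$

We claim that some $z$ satisfies

$$\Phi^{-1}\big(\mathbb P_0(\mathcal G_z)\big)\ge\sqrt{2L}-o(\sqrt\Lambda).\tag{14}$$

Passing to subsequences, we may assume that $L$ is bounded or tends to infinity. In both cases, $\int_{\mathcal X}\mathbb P_0(g_z(\hat x_T)\ne0)\,dz\le Ch^d$.

Suppose that $L$ is bounded. Since $\int_{\mathcal X} V_z\,dz\le v$, Markov's inequality gives

$$\int_{\mathcal X}\mathbb P_0(\mathcal G_z)\,dz\ge\frac{\rho}{1+\rho}-Ch^d.$$

This implies (14), because $\Lambda\to\infty$.

Suppose that $L\to\infty$. We have $V_z\le V_z^{\rm exp}+V_z^{\rm acq}$, where $V_z^{\rm exp}=R^{-2}\sum_{j\le T}g_z(U_j)^2$ and $V_z^{\rm acq}$ is the contribution of the acquisition rounds to $V_z$. By Fubini's theorem,

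$$\int_{\mathcal X}\mathbb E_0V_z^{\rm exp}\,dz\le v,\qquad \int_{\mathcal X}\mathbb E_0V_z^{\rm acq}\,dz\le v\,\frac{a_T}T.$$

The set of $z$ with $\mathbb E_0V_z^{\rm exp}\le(1+\rho/3)v$ has volume at least $\rho/4$. By Markov's inequality and averaging, it contains a point $z$ with

$$\mathbb P_0\big(V_z^{\rm acq}>\rho v/3\big)+\mathbb P_0\big(g_z(\hat x_T)\ne0\big)\le C\big(a_T/T+h^d\big).$$

The summands of $V_z^{\rm exp}$ are independent and lie in $[0,Ch^{2\nu}]$. Chernoff's bound therefore gives

$$\mathbb P_0\big(V_z^{\rm exp}>(1+2\rho/3)v\big)\le e^{-c'h^{-2\nu}}.$$

Altogether,

$$\mathbb P_0(\mathcal G_z^c)\le C\big(a_T/T+T^{-\theta}\log T\big)=e^{-(1-o(1))L},$$

which proves (14).

**Conclusion.** We have $(1+\rho)v\le2(1-\rho)\Lambda$. By Lemma 5 and (14), for large $T$,

$$\Phi^{-1}\big(\mathbb P_{g_z}(\mathcal G_z)\big)\ge\sqrt{2L}-\sqrt{2(1-\rho)\Lambda}-o(\sqrt\Lambda)\ge-\sqrt{2\log(1/\delta)}+c'\sqrt\Lambda.$$

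On the other hand, $\Phi^{-1}(\delta)\le2-\sqrt{2\log(1/\delta)}$ for $\delta\le1/2$. Hence $\mathbb P_{g_z}(\mathcal G_z)>\delta$ for large $T$. On $\mathcal G_z$, the objective $g_z$ has $I_T\ge(1-\rho)^2\omega$. These estimates are uniform over procedures, and $\rho$ is arbitrary. ∎

## E Proof of Proposition 4

Let $L=(\theta/d)\log T$, and use the bumps of Appendix D.2 with $\Lambda=2^{d-1}L$. Let $z$ range over the middle half of one edge of the cube. Since $G$ is radial, for large $T$ exactly a fraction $2^{1-d}$ of $\int g_z^2$ lies in $\mathcal X$. Thus $\mathbb E_0V_z=2(1-\rho)^2L$. By Chernoff's bound, $V_z\le2(1-\rho)L$ except with probability $1/T$.

Averaging along the edge gives a point $z$ with

$$\mathbb P_0\big(g_z(\hat x_T)\ne0\big)\le Ch=e^{-(1-o(1))L}.$$

By Lemma 5,

$$\mathbb P_{g_z}\big(g_z(\hat x_T)=0\big)\ge\Phi\Big((1-o(1))\sqrt{2L}-\sqrt{2(1-\rho)L}\Big)\to1.$$

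On this event, $I_T\ge(1-\rho)^2\omega_T(\Lambda)$. Now let $\rho\to0$. ∎

## F Proof of Theorem 5

Take $n=T$ and condition on a regular design. Abbreviate $\beta=\beta(c_T)$, $\phi=\phi(c_T)$, $\Omega=\phi\omega$ and $u=\sqrt{2\theta\log T}$. There are $M=T^{\theta+o(1)}$ cells, and

$$b^\nu\asymp\beta\omega,\qquad u\bar s\asymp(\phi-\beta)\omega,\qquad \Omega\le Cb^\nu\sqrt{\log T}.$$

By (1), (12) and Lemma 4, uniformly on compact subsets of the interior,

$$B\|r_x\|\sim B\|\psi_1^x\|\sim q(x)^{-\frac{1-\theta}2}\beta\omega,\qquad us_n(x)\sim q(x)^{-\frac{1-\theta}2}(\phi-\beta)\omega.\tag{15}$$

By (6), with probability $1-o(1)$, we have $\sup_{\mathcal X}|Z|\le C\Omega$. Likewise, on any family of $(\log T)^{O(1)}$ cells chosen independently of the noise, with probability $1-o(1)$,

$$\sup|Z|\le C\bar s\sqrt{\log\log T}=o(\Omega).\tag{16}$$

### F.1 Part (a)

Let $\vartheta=(1+o(1))/(1-\rho)$. By (2), (13) and (15), we have $B\|r_x\|\le\vartheta\beta\omega$ and $us_n(x)\le\vartheta(\phi-\beta)\omega$ throughout $\mathcal X$.

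A radial positive definite function $\psi$ on $\mathbb R^d$ satisfies $\psi\ge-\psi(0)/d$. To see this, sum its Gram matrix over the vertices of a regular simplex. So if $x$ is outside the boundary layer, (11) gives

$$\langle r_x,r_y\rangle\ge-\|r_x\|^2/d-o(b^{2\nu})\quad\text{for all }y\in\mathcal X.$$

If both $x$ and $y$ are in the layer, (13) gives $B\|r_x-r_y\|\le\sqrt2\,\beta\omega$. In all cases,

$$E(x)-E(y)\le B\|r_x-r_y\|\le\vartheta\sqrt{2+2/d}\;\beta\omega.\tag{17}$$

Call a cell *biased* if $\sup_Q|E|>b^\nu/\log T$. By (3) and (5), there are at most $C\log^2T$ biased cells, and they do not depend on the noise. With probability $1-o(1)$, uniformly in $f$, bound (16) holds on these cells and at $x^\star$. Applying (7) at the level $\sqrt{2\log(M\log T)}\sim u$ shows that, with probability $1-o(1)$, we also have $Z\le us_n+o(\Omega)$ on $\mathcal X$.

Since $\mu_T(\hat x_T)\ge\mu_T(x^\star)$,

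$$I_T\le E(x^\star)-E(\hat x_T)+Z(\hat x_T)-Z(x^\star).$$

If $\hat x_T$ lies in a biased cell, both noise terms are $o(\Omega)$, and (17) bounds the rest. Otherwise $|E(\hat x_T)|=o(\Omega)$, and

$$I_T\le\vartheta\beta\omega+\vartheta(\phi-\beta)\omega+o(\Omega).$$

This proves (a).

### F.2 Part (b)

Fix a small $\rho>0$. Some interior point has $q\le1$, so there is a closed interior ball $O$ on which $q\le1+\rho$. Fix distinct points $x,y\in O$. Put

$$h=b(\log T)^{1/\nu},\qquad \Xi=\frac{(\phi-\beta)\omega}{1+\rho}.$$

**The noise.** Choose $T^{\theta+o(1)}$ points of $O$ that are at distance more than $h$ from one another and from $x$ and $y$. By (9) and (11), the pairwise covariances of $Z$ at these points are $o(\bar s^2)$. By (15), (G3) and (G1), with probability $1-o(1)$, one of them has $Z\ge\Xi-o(\Omega)$.

Let $O_x$ and $O_y$ be the balls of radius $h$ around $x$ and $y$. With probability $1-o(1)$, bound (16) holds on both balls, and $\sup_{\mathcal X}|Z|\le C\Omega$. We work on these events.

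**Two building blocks.** Let

$$f_x=\psi_1^x/\|\psi_1^x\|,\qquad H_x=\psi_2^x/\|\psi_1^x\|.$$

These functions are deterministic. By Lemma 4, (5) and (8),

$$Sf_x=H_x+o(b^\nu)\ \text{ on }\mathcal X,\qquad |H_x|\le H_x(x)\le Cb^\nu,\qquad f_x(x)-H_x(x)=\|\psi_1^x\|.$$

By (9), both functions are $o(b^\nu)$ at distances much larger than $b$ from $x$, and they vary by $o(b^\nu)$ over distances $o(b)$. By Lemma 4 and (11), $\langle f_x,f_y\rangle\to0$.

Let $\chi(z)=\exp\big(1-1/(1-|z|^2)\big)$ for $|z|<1$, and $\chi=0$ elsewhere. Then $\chi(0)=1$, and $0\le\chi(z)\le1-|z|^2$ on the unit ball. The function $\chi_x=\chi((\cdot-x)/h)$ has $\|\chi_x\|\le Ch^{-\nu}$. Hence, whenever $a=o(h^\nu)$, inequalities (3) and (5) give

$$\|a\chi_x\|=o(1),\qquad S(a\chi_x)=a\chi_x+o(b^\nu)\ \text{ on }\mathcal X.$$

The same statements hold at $y$.

**First objective.** Let $B'=(1-\rho)B$, and take

$$f=B'f_x+a\chi_x,\qquad a=\Xi-\rho\Omega-B'H_x(x).$$

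Since $|a|\le C\Omega=o(h^\nu)$, we have $\|f\|\le B$ for large $T$, and

$$\mu_T=B'H_x+a\chi_x+Z+o(b^\nu).$$

In particular, $\max\mu_T\ge\Xi-o(\Omega)$.

Within distance $\sqrt{bh}$ of $x$, we have $\chi_x=1-o(1)$, so $\mu_T\le\Xi-\rho\Omega+o(\Omega)$ there. If $a\ge0$, this bound holds on all of $O_x$. Therefore $|\hat x_T-x|>\sqrt{bh}$ and $a\chi_x(\hat x_T)\le0$, which gives $f(\hat x_T)\le o(\Omega)$. By (15),

$$I_T\ge f(x)-o(\Omega)=\Xi-\rho\Omega+B'\|\psi_1^x\|-o(\Omega)\ge(1-3\rho-o(1))\,\Omega.$$

**Second objective, for $\nu>2$.** Let $B''=B'/\sqrt2$ and $a=b^\nu(h/b)^{1+\nu/2}$. Then $\Omega=o(a)$ and $a=o(h^\nu)$. Take

$$f=B''(f_x-f_y)+a_x\chi_x+a_y\chi_y,\qquad a_x=a-\rho\Omega-B''H_x(x),\qquad a_y=a+B''H_y(y).$$

Its norm tends to $B'<B$. The posterior mean satisfies

- $\mu_T(y)=a+o(\Omega)$;
- $\mu_T\le a-\rho\Omega+o(\Omega)$ on $O_x$;
- $\mu_T\le C\Omega$ outside $O_x\cup O_y$.

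Hence $\hat x_T\in O_y$. On $O_y$, bound (16) gives $|\mu_T-a_y\chi_y|\le Cb^\nu\sqrt{\log\log T}$. So $\mu_T(\hat x_T)\ge\mu_T(y)$ implies

$$\frac{|\hat x_T-y|^2}{b^2}\le C\,(h/b)^{1-\nu/2}\sqrt{\log\log T}\to0.$$

It follows that

$$f(\hat x_T)\le a-B''\|\psi_1^y\|+o(\Omega),\qquad f(x)=a-\rho\Omega+B''\|\psi_1^x\|+o(\Omega).$$

By (15),

$$I_T\ge(1-2\rho)\sqrt2\,\beta\omega-\rho\Omega-o(\Omega).$$

Both objectives are deterministic, and each lower bound holds with probability $1-o(1)$. Letting $\rho\to0$ proves (b). ∎

## G Proof of Corollary 1

By Theorem 3, $\mathcal I_T^\star(\delta)\sim\omega$ in this setting.

For a fixed nugget, $c_T\asymp1/\log T$, so $\phi(c_T)\asymp(\log T)^{\theta/2}$. Part 1 follows from Theorem 5(b).

The nugget in part 2 corresponds to $c_T=1$, and the condition on $d$ says that $\sqrt{2+2/d}\;\theta\le1$. Part 2 follows from Theorem 5(a).

The condition in part 3 says that $\sqrt2\,\theta>1$. The increasing function $\sqrt2\,\beta$ then crosses $\phi$ at the point $c_0<1$ given by

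$$\sqrt{c_0}=(1+\sqrt2)(1-\theta)/\theta.$$

Since $\phi$ strictly decreases on $(0,1]$,

$$\min_{c>0}\max\{\phi(c),\sqrt2\,\beta(c)\}=\phi(c_0)=\sqrt2\;\theta^\theta\big((1+\sqrt2)(1-\theta)\big)^{1-\theta}>\phi(1)=1.$$

Part 3 follows from Theorem 5(b). ∎
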